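\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{Quasi-Variational Inequalities with Unbounded Budget Maps and No Coercivity: Approximate Solutions and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existence theorems for quasi-variational inequalities with unbounded constraint maps rely on coercivity. Those for exchange economies with short sales rely on no-arbitrage or compactness conditions. We ask whether such hypotheses are needed when the consumers optimize only up to an arbitrarily small error. For general constraint maps they are, but we prove that for budget maps they are not. The result holds in every normed space for lower semi-continuous quasiconcave utilities, and both market clearing and the budget constraints are met exactly. Consequently, every exchange economy with interior endowments and uniform non-satiation has an $\eps$-Walrasian equilibrium for each $\eps>0$. An example shows that the price may have to depend on $\eps$. For concave utilities which are unbounded above, a single price suffices, and we obtain necessary and sufficient conditions for approximate equilibrium and, in finite dimensions, for exact equilibrium at all endowments.
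\end{abstract}

\section{Introduction}

Quasi-variational inequalities (QVI), in the form studied by Chan-Pang \cite{chan}, describe equilibrium problems in which the feasible set moves with the unknown. In market models the unknown consists of a price and an allocation, and only the price moves the feasible set. This leads to the following class, investigated by Aussel et al.\ \cite{radner}. Given a set $P$, a function $g$ and multi-valued maps $G$ and $M$,
\begin{align}
&\text{find}~(\bar p,\bar y)\in P\times M(\bar p)~\text{and}~\bar y^*\in G(\bar y)~\text{with}\nonumber\\
&\ip{p-\bar p}{g(\bar y)}+\ip{\bar y^*}{z-\bar y}\geq 0\quad\text{for all}~(p,z)\in P\times M(\bar p).\tag{A}\label{eqA}
\end{align}
Sultana-Valecha \cite{sv} solved $QVI(\ref{eqA})$ for unbounded sets $M(p)$ under a coercivity condition whose radius is uniform in $p$. Uniform conditions of this kind are also used for general QVI in \cite{as,chs}. The main application in \cite{sv} is an exchange economy with short sales. There $P$ is the closed unit ball, $M=\prod_iM_i$, and
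\begin{equation}\label{data}
g(y)=\sum_{i}(e_i-y_i),\qquad M_i(p)=\{y_i\in X_i\mid \ip{p}{y_i-e_i}\leq 1-\|p\|\},
\end{equation}
while $G$ is the product of the adjusted normal operators \cite{ah} associated with quasiconcave utilities $u_i$. The term $1-\|p\|$ goes back to Bergstrom \cite{bergstrom}. Without coercivity, such an economy may have no equilibrium \cite[Example 4.2]{sv}.

The economic literature on this difficulty starts with Hart \cite{hart}. Werner \cite{werner} obtained equilibrium from a common arbitrage-free price, under restrictions on the recession directions of the preferences. Dana-Le Van-Magnien \cite{dlm} showed that compactness of the set of individually rational utility vectors is enough. Later work refined this condition and treated satiation, non-ordered preferences and production \cite{allouch,af,mm,wy,obc}. In infinite dimensions, closedness of the utility set is a standard hypothesis \cite{mascolell,bw}. All these results assume something that allows a sequence of allocations escaping to infinity to be replaced by an actual allocation.

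It is natural to ask whether these hypotheses only serve to make suprema attained:
\begin{quote}
\emph{Does the QVI with the data $(\ref{data})$ have a solution, with no coercivity at all, if each consumer is content to maximize utility up to $\eps$?}
\end{quote}
Truncation does not answer this. A solution of the problem restricted to a large ball is optimal only in that ball, and the gain from leaving the ball need not tend to zero. Indeed, the answer is negative for general problems of the form (\ref{eqA}) (Example \ref{exgeneral}).

The aim of this article is to prove that the answer is positive for (\ref{data}). Theorem \ref{main} holds in an arbitrary normed space. It assumes only that $X_i$ is convex, $e_i\in\inte X_i$, and $u_i$ is quasiconcave and lower semi-continuous. Markets clear exactly, no budget is exceeded, and optimality is tested against the whole unbounded budget set. Under a non-satiation condition this yields $\eps$-Walrasian equilibria (Theorem \ref{walras}). To our knowledge, this is the first such result for quasiconcave utilities which needs no compactness or closedness hypothesis, even in finite dimensions. It differs from the recent approach of Deride \cite{deride} to economies without equilibrium, where market clearing is relaxed. We also show that, for concave utilities on $\R^m$ which are unbounded above, closedness of the utility set is precisely what separates approximate existence from exact existence at all endowments (Theorem \ref{exact}).

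In the proof we round each utility to finitely many levels and select a demand function. This function may be discontinuous and locally unbounded. However, when a small price change makes it jump, it jumps to a bundle which was unaffordable at the old price. This one-sided information gives a locally valid direction of price adjustment. Gluing such directions by a partition of unity is a classical device of Browder \cite{browder}; related arguments for discontinuous problems appear in \cite{reny,herings}.

The article is organized as follows. Section \ref{prelim} fixes the notation and recalls the standard tools. Subsection \ref{chains} constructs the demand selection, Subsection \ref{general} proves the main results, and Subsection \ref{alternative} treats general price sets and incomes. Section \ref{applications} contains the applications to exchange economies.

\section{Preliminaries}\label{prelim}

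Throughout, $E$ is a real normed space and $\mathcal I=\{1,\dots,N\}$. Subsets of the dual $E^*$ carry the weak$^*$ topology, and $P$ is the closed unit ball of $E^*$. We write $\inte$, $\co$ and $\bar B(x,\delta)$ for interior, convex hull and closed ball. If $E$ is separable, then bounded subsets of $E^*$ are metrizable.

Let $X\subseteq E$ be convex, $u:X\to\R$ and $\eps>0$. A point $y\in C\subseteq X$ is an \emph{$\eps$-maximizer} of $u$ over $C$ if
$$u(y)\geq\min\{u(x)-\eps,\,1/\eps\}\quad\text{for all}~x\in C.$$
The term $1/\eps$ is the usual convention which covers an infinite supremum. If $u$ is bounded above and $\eps$ is small, the condition reads $u(y)\geq\sup_Cu-\eps$. In place of the adjusted normal operator we use
$$N^\eps_u(y)=\big\{y^*\in E^*\mid \ip{y^*}{x-y}<0~\text{whenever}~x\in X,\ \min\{u(x)-\eps,1/\eps\}>u(y)\big\}.$$
If $y\in C$ and some $y^*\in N_u^\eps(y)$ satisfies $\ip{y^*}{x-y}\geq0$ for all $x\in C$, then $y$ is an $\eps$-maximizer over $C$.

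We need the following form of the Lagrange multiplier rule.

\begin{lemma}\label{lagrange}
Let $C\subseteq E$ be convex, $f:C\to\R$ concave and $h:E\to\R$ affine.
\begin{itemize}
\item[(a)] If $h$ is negative somewhere on $C$ and $c=\sup\{f(y)\mid y\in C,\,h(y)\leq0\}$ is finite, then $f\leq c+\lambda h$ on $C$ for some $\lambda\geq0$.
\item[(b)] If $h$ takes both signs on $C$ and $c=\sup\{f(y)\mid y\in C,\,h(y)=0\}$ is finite, then $f\leq c+\lambda h$ on $C$ for some $\lambda\in\R$.
\end{itemize}
\end{lemma}
\begin{proof}
Replace $0$ by $r$ in the constraint. The supremum is a concave function of $r$, finite at $0$ and greater than $-\infty$ near $0$. In (a) it is also non-decreasing. Take for $\lambda$ a supergradient at $0$.
\end{proof}

We also use the Hahn-Banach theorem and the next two classical results.

\begin{theorem}\label{classical}
Let $Q\subseteq E^*$ be non-empty, convex and compact.
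\begin{itemize}
\item[(a)] (Schauder-Tychonoff) Every continuous map $Q\to Q$ has a fixed point.
\item[(b)] (Minimax theorem \cite{fan}) If $Z\subseteq E$ is non-empty and convex, then
$$\max_{q\in Q}\inf_{z\in Z}\ip qz=\inf_{z\in Z}\max_{q\in Q}\ip qz.$$
\end{itemize}
\end{theorem}

\section{Existence Results}

\subsection{Demand Selections for Chains of Convex Sets}\label{chains}

In this subsection we consider one consumer, whose preferences are described by finitely many level sets.

\begin{definition}
A \emph{chain} is a finite sequence $U^0\supseteq U^1\supseteq\dots\supseteq U^K$ of non-empty open convex subsets of $E$. A pair $(p,s)\in E^*\times\R$ is \emph{admissible} if $\ip py<s$ for some $y\in U^0$. Its \emph{level} $\kappa=\kappa(p,s)$ is the largest $k$ such that $\ip py<s$ for some $y\in U^k$. Its \emph{demand set} is
$$D(p,s)=\begin{cases}\{y\in U^{\kappa}\mid \ip py=s\}&\text{if}~\kappa<K,\\ \{y\in U^K\mid \ip py<s\}&\text{if}~\kappa=K.\end{cases}$$
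\end{definition}

If $\kappa<K$, then $p\neq0$, and the openness of $U^{\kappa+1}$ gives
\begin{equation}\label{unaffordable}
\ip py>s\quad\text{for all}~y\in U^{\kappa+1}.
\end{equation}
In particular, $D(p,s)$ is always non-empty and convex. The next lemma links chains to utility functions.

\begin{lemma}\label{rounding}
Let $X\subseteq E$ be convex, let $u:X\to\R$ be quasiconcave and lower semi-continuous, and let $\eps>0$ and $t\in\R$. Put
$$U^k=\{y\in\inte X\mid u(y)>t+k\eps\},\qquad k\geq0,$$
and assume $U^0\neq\emptyset$. Let $K$ be the first $k$ for which $t+k\eps\geq1/\eps$ or $U^{k+1}=\emptyset$. Then $U^0,\dots,U^K$ is a chain. If $(p,s)$ is admissible, then every $y\in D(p,s)$ is an $\eps$-maximizer of $u$ over $\{x\in X\mid\ip px\leq s\}$, and over all of $X$ if $\kappa(p,s)=K$.
\end{lemma}
\begin{proof}
The sets $U^k$ are convex by quasiconcavity and open by lower semi-continuity. Let $k=\kappa(p,s)$, so that $u(y)>t+k\eps$. If $t+k\eps\geq1/\eps$, there is nothing to prove. Otherwise, fix $y^0\in U^0$ with $\ip p{y^0}<s$, and suppose that $x\in X$ satisfies $u(x)>t+(k+1)\eps$. For small $\theta>0$, the point $(1-\theta)x+\theta y^0$ lies in $U^{k+1}$. If $k=K$, this contradicts $U^{K+1}=\emptyset$. If $k<K$ and $\ip px\leq s$, it contradicts the definition of $\kappa$.
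\end{proof}

For the next two lemmas, let $E$ be separable and fix a chain. Let $Q\subseteq E^*$ be bounded, and let $s:Q\to\R$ be a continuous function such that $(p,s(p))$ is admissible for every $p\in Q$. We write $\kappa(p)$ and $D(p)$ for the level and demand set of this pair. Since the level is defined by a strict inequality,
\begin{equation}\label{lsc}
\kappa(p')\geq\kappa(p)\quad\text{for all $p'$ in a neighbourhood of $p$ in $Q$.}
\end{equation}

\begin{lemma}\label{selection}
There is a map $w:Q\to E$ with $w(p)\in D(p)$ whose restriction to each set $Q^k=\{p\in Q\mid\kappa(p)=k\}$ is continuous into the norm topology.
\end{lemma}
\begin{proof}
The metrizable space $Q^k$ is covered by the open sets $\{p\mid\ip py<s(p)\}$ with $y\in U^k$. A locally finite partition of unity gives a continuous map $a:Q^k\to U^k$ with $\ip p{a(p)}<s(p)$. If $k=K$, put $w=a$. If $k<K$, fix $x\in U^K$. By (\ref{unaffordable}),
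$$\theta(p)=\frac{s(p)-\ip p{a(p)}}{\ip p{x-a(p)}}\in(0,1).$$
The function $\theta$ is continuous because $Q$ is bounded. Put $w=a+\theta(x-a)$.
\end{proof}

The map $w$ may be unbounded in every neighbourhood of a point. The following estimates take the place of coercivity.

\begin{lemma}\label{jump}
Let $p\in Q$ and $\pi\in E^*$, and suppose that $c=\inf_{y\in D(p)}\ip\pi y$ is finite. Then the following hold for every sufficiently large $\mu>0$:
\begin{itemize}
\item[(a)] if $\kappa(p)<K$, then $\ip{\pi+\mu p}y>c+\mu s(p)$ for all $y\in U^{\kappa(p)+1}$;
\item[(b)] $\liminf_n\ip{\pi+\mu(p-p_n)}{w(p_n)}\geq c$ whenever $p_n\to p$ in $Q$;
\item[(c)] the inequality in (b) is strict if $\kappa(p)=K$ and $\pi\neq0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $h=\ip p\cdot-s(p)$ takes both signs on $U^{\kappa(p)}$. Lemma \ref{lagrange}(b), applied to $-\pi$, gives $\lambda\in\R$ with $\pi+\lambda h\geq c$ on this set. By (\ref{unaffordable}), $h>0$ on $U^{\kappa(p)+1}$. Hence (a) holds for every $\mu>\lambda$.

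(b) By (\ref{lsc}), it is enough to treat two kinds of sequences. If $\kappa(p_n)=\kappa(p)$ for all $n$, then $w(p_n)\to w(p)$ in norm, and the expression tends to $\ip\pi{w(p)}\geq c$. If $\kappa(p_n)>\kappa(p)$ for all $n$, then $w(p_n)\in U^{\kappa(p)+1}$ and $\ip{p_n}{w(p_n)}\leq s(p_n)$. Therefore (a) gives
$$\ip{\pi+\mu(p-p_n)}{w(p_n)}>c+\mu\big(s(p)-s(p_n)\big)\to c.$$

(c) Only sequences of the first kind occur. Moreover $\ip\pi{w(p)}>c$, because $D(p)$ is open.
\end{proof}

\subsection{Exact Market Clearing and General Existence Results}\label{general}

We first prove a geometric theorem about chains. It contains the whole difficulty of the problem.

\begin{theorem}\label{chainthm}
For each $i\in\mathcal I$, let $U_i^0\supseteq\dots\supseteq U_i^{K_i}$ be a chain in $E$ with $0\in U_i^0$. Then there are $(p,s)\in E^*\times[0,\infty)$ with $(p,s)\neq(0,0)$, and points $y_i\in D_i(p,s)$, such that $\sum_iy_i=0$.
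\end{theorem}
\begin{proof}
Every non-zero pair $(p,s)$ with $s\geq0$ is admissible for all the chains. Let $W=\sum_iU_i^{K_i}$. If $0\in W$, we take $(p,s)=(0,1)$. So assume $0\notin W$. Choose points $x_i$ and $\delta>0$ with $\bar B(x_i,\delta)\subseteq U_i^{K_i}$, and put $x=\sum_ix_i$. In Steps 1--3 we assume that $E$ is separable and that the conclusion fails.

\medskip
\emph{Step 1: the price set.} Let
$$\Lambda=\{a\in E^*\mid\ip ay\geq0~\text{for all}~y\in W\}.$$
This is a closed convex cone. Since $\bar B(x,\delta)\subseteq W$, we have $\delta\|a\|\leq\ip ax$ for $a\in\Lambda$. Put $L=1+1/\delta$ and
$$C=LP+\Lambda,\qquad Q=\{p\in C\mid\ip px\leq1\},\qquad s(p)=\max\Big\{0,\,1-\sum_i|\ip p{x_i}|\Big\}.$$
The set $C$ is closed and convex and contains $0$. If $p=b+a\in Q$ with $b\in LP$ and $a\in\Lambda$, then $\delta\|a\|\leq1+L\|x\|$. Hence $Q$ is non-empty, convex, bounded and compact. The function $s$ is continuous, $s(0)=1$, and $s(p)=0$ whenever $\ip px=1$.

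Let $w_i$ be the selections given by Lemma \ref{selection}, and let $z=\sum_iw_i$. Then
\begin{equation}\label{walraslaw}
\ip p{z(p)}\leq Ns(p)\quad\text{for all}~p\in Q.
\end{equation}

\emph{Step 2: local price adjustments.} We claim that for every $p\in Q$ there are a neighbourhood $V_p$ of $p$ in $Q$ and a continuous map $f_p:Q\to C$ such that
\begin{equation}\label{local}
\ip{f_p(p')-p'}{z(p')}>0\quad\text{for all}~p'\in V_p.
\end{equation}
The map $f_p$ will be either a constant in $LP$ or a translation by an element of $\Lambda$. By assumption, the convex set $Z=\sum_iD_i(p)$ does not contain $0$. Whenever a functional $\pi$ is positive on $Z$, the numbers $c_i=\inf_{D_i(p)}\pi$ are finite and $\sum_ic_i\geq0$.

\emph{Case 1: $\kappa_i(p)=K_i$ for all $i$.} By (\ref{lsc}), $z(p')\in W$ for $p'$ near $p$. As $W$ is open and convex and $0\notin W$, some $a\in\Lambda$ is positive on $W$. Take $f_p(p')=p'+a$.

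\emph{Case 2: $\kappa_j(p)=K_j$ and $\kappa_l(p)<K_l$ for some $j,l$.} The set $D_j(p)$ is open, hence so is $Z$. Thus some $\pi\in E^*$ is positive on $Z$. Fix $\mu\geq\|\pi\|$ so large that Lemma \ref{jump} applies to every $i$, and put $b=p+\pi/\mu$. We add the inequalities of Lemma \ref{jump}(b), the one for $j$ being strict. This shows that
$$\ip{b-p'}{z(p')}>0\quad\text{for all $p'$ near $p$.}$$
If $\|p\|\leq1/\delta$, then $b\in LP$ and we take $f_p\equiv b$.

If $\|p\|>1/\delta$, then (\ref{unaffordable}) for the index $l$ gives $\ip p{x_l}\geq\delta\|p\|>1$. So $s$ vanishes near $p$. Choose $\theta\in(0,1]$ with $\theta b\in LP$. By (\ref{walraslaw}), for $p'$ near $p$,
$$\ip{\theta b-p'}{z(p')}=\theta\ip{b-p'}{z(p')}-(1-\theta)\ip{p'}{z(p')}>0.$$
We take $f_p\equiv\theta b$.

\emph{Case 3: $\kappa_i(p)<K_i$ for all $i$, and $s(p)>0$.} By (\ref{unaffordable}), $p\in\Lambda$. For $p'$ near $p$, each number $\ip p{w_i(p')}$ is positive. This follows from Lemma \ref{selection} if $\kappa_i(p')=\kappa_i(p)$, and from (\ref{unaffordable}) if $\kappa_i(p')>\kappa_i(p)$. Take $f_p(p')=p'+p$.

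\emph{Case 4: $\kappa_i(p)<K_i$ for all $i$, and $s(p)=0$.} Now the sets $D_i(p)$ and $Z$ are relatively open in $\ker p$. Separating in $\ker p$ and extending, we find $\pi\in E^*$ which is positive on $Z$. Since $\pi$ is not identically zero on $\ker p$, we have $\ip\pi{w_i(p)}>c_i$ for every $i$. Let $a=\pi+\mu p$ with $\mu$ large. By Lemma \ref{jump}(a),
\begin{equation}\label{case4}
\ip ay>c_i\quad\text{for all}~y\in U_i^{\kappa_i(p)+1}~\text{and}~i\in\mathcal I.
\end{equation}
In particular $a\in\Lambda$. For $p'$ near $p$ we have $\ip a{w_i(p')}>c_i$. This follows from Lemma \ref{selection} if $\kappa_i(p')=\kappa_i(p)$, and from (\ref{case4}) if $\kappa_i(p')>\kappa_i(p)$. Hence $\ip a{z(p')}>0$, and we take $f_p(p')=p'+a$. The claim is proved.

\medskip
\emph{Step 3: the fixed point.} Cover $Q$ by the interiors of finitely many sets $V_p$, and combine the maps $f_p$ by a subordinate partition of unity. This gives a continuous map $f:Q\to C$ with $\ip{f(p)-p}{z(p)}>0$ for all $p\in Q$. The map
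$$p\mapsto\frac{f(p)}{\max\{1,\ip{f(p)}x\}}$$
sends $Q$ continuously into itself, so it has a fixed point $p$. Then $f(p)=tp$, where $t=\max\{1,\ip{f(p)}x\}$, and $(t-1)\ip p{z(p)}>0$. It follows that $t>1$ and $\ip p{z(p)}>0$. But $t>1$ forces $\ip px=1$, hence $s(p)=0$. This contradicts (\ref{walraslaw}), and proves the theorem for separable $E$.

\medskip
\emph{Step 4: arbitrary $E$.} For each of the finitely many level vectors $k=(k_i)\neq(K_i)$, consider the open convex set
$$O_k=\co\bigcup_{i:\,k_i<K_i}U_i^{k_i+1}.$$
Let $F_0$ be the span of the points $x_i$. Given a separable subspace $F_n$, choose a separable subspace $F_{n+1}\supseteq F_n$ such that, for every $k$, a countable dense subset of $O_k\cap F_n$ lies in $\co\bigcup_{i:\,k_i<K_i}(U_i^{k_i+1}\cap F_{n+1})$. Apply the separable case to the chains $(U_i^j\cap F)_j$ in the normed space $F=\bigcup_nF_n$. We obtain $(p,s)\in F^*\times[0,\infty)$ and points $y_i$ with zero sum. Let $k$ be the vector of levels of $(p,s)$.

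Since $0\notin W$, we have $k\neq(K_i)$, and so $p\neq0$. By (\ref{unaffordable}) and the choice of the spaces $F_n$, we have $p\geq s$ on $O_k\cap F$. This set is non-empty and open in $F$, so in fact $p>s$ on it. By the Hahn-Banach theorem, the affine subspace $\{y\in F\mid\ip py=s\}$ lies in a closed hyperplane of $E$ which misses $O_k$. This hyperplane does not contain $F$. It therefore has the form $\{\tilde p=s\}$, where $\tilde p\in E^*$ extends $p$. By convexity, $\tilde p>s$ on all of $O_k$. Thus $(\tilde p,s)$ has the same levels $k_i$ for the original chains, and $y_i\in D_i(\tilde p,s)$.
\end{proof}

We now answer the question of the introduction. The only hypothesis is the following one.
\begin{itemize}
\item[(H)] For each $i\in\mathcal I$, the set $X_i\subseteq E$ is convex, $e_i\in\inte X_i$, and $u_i:X_i\to\R$ is quasiconcave and lower semi-continuous.
\end{itemize}

\begin{theorem}\label{main}
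Assume (H) and let $\eps>0$. Then $QVI(\ref{eqA})$, with the data $(\ref{data})$ and $G(y)=\prod_iN^\eps_{u_i}(y_i)$, has a solution $(\bar p,\bar y)$ with the following properties:
\begin{itemize}
\item[(a)] $\sum_i\bar y_i=\sum_ie_i$;
\item[(b)] each $\bar y_i$ is an $\eps$-maximizer of $u_i$ over $M_i(\bar p)$, and $u_i(\bar y_i)>u_i(e_i)-\eps$;
\item[(c)] for each $i$, either $\ip{\bar p}{\bar y_i-e_i}=1-\|\bar p\|$, or $\bar y_i$ is an $\eps$-maximizer of $u_i$ over $X_i$.
\end{itemize}
\end{theorem}
\begin{proof}
After translating each $X_i$, we may assume $e_i=0$. Apply Theorem \ref{chainthm} to the chains of Lemma \ref{rounding} with $t=u_i(0)-\eps$. It gives a pair $(p,s)$ and points $\bar y_i\in D_i(p,s)$ with zero sum. Dividing $(p,s)$ by $\|p\|+s$ does not change the demand sets, and turns the pair into $(\bar p,1-\|\bar p\|)$ with $\bar p\in P$. Now (a)--(c) follow from Lemma \ref{rounding} and the definition of $D_i$.

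If $\bar y_i$ is an $\eps$-maximizer over $X_i$, then $N_{u_i}^\eps(\bar y_i)=E^*$ and we put $\bar y_i^*=0$. Otherwise, (c) gives $M_i(\bar p)=\{z_i\in X_i\mid\ip{\bar p}{z_i-\bar y_i}\leq0\}$, and (b) shows that $\bar y_i^*=-\bar p$ belongs to $N_{u_i}^\eps(\bar y_i)$. In both cases $\ip{\bar y_i^*}{z_i-\bar y_i}\geq0$ for all $z_i\in M_i(\bar p)$. Since $g(\bar y)=0$, the pair $(\bar p,\bar y)$ solves $QVI(\ref{eqA})$.
\end{proof}

The link between $g$ and $M$ in (\ref{data}) is essential, as the next example shows.

\begin{example}\label{exgeneral}
For $p\in[-1,1]$ and $y=(y^1,y^2)\in\R^2$, let $u(y)=g(y)=y^1$ and
$$M(p)=\{y\mid y^1\leq1,\ y^1\leq\max\{p,0\}\,y^2-1\}.$$
The map $M$ is closed and lower semi-continuous, and its values are convex with non-empty interior. The function $u$ even attains its maximum over every $M(p)$. Let $\eps\leq1/2$ and let $y$ be an $\eps$-maximizer over $M(\bar p)$. If $\bar p\leq0$, then $g(y)\leq-1$, so $(1-\bar p)g(y)\leq-1$. If $\bar p>0$, then $g(y)\geq1/2$, so $(-1-\bar p)g(y)\leq-1/2$. Thus the inequality in $p$ always fails by at least $1/2$.
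\end{example}

\begin{remark}
Theorem \ref{main} also has no counterpart for jointly convex games, which form the second application in \cite{sv}. Let two players choose $x_1,x_2\in\R$ with costs $|x_1-x_2-1|$ and $|x_2-x_1-1|$. Each player can reduce his own cost to $0$, but the sum of the costs is always at least $2$.
\end{remark}

\subsection{Alternative Existence Result}\label{alternative}

Lemma \ref{jump} also applies to arbitrary compact price sets and continuous incomes, with no form of Walras' law. In this generality we obtain the inequality in $p$ to any desired accuracy at one fixed price.

\begin{theorem}\label{alt}
Let $E$ be separable and let $Q\subseteq E^*$ be non-empty, convex, bounded and compact. Let $\omega\in E$ and $g(y)=\omega-\sum_iy_i$. Suppose that for each $i\in\mathcal I$:
\begin{itemize}
\item[(i)] $X_i\subseteq E$ is convex, and $u_i:X_i\to\R$ is quasiconcave and lower semi-continuous;
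\item[(ii)] $s_i:Q\to\R$ is continuous, and for every $p\in Q$ some $y\in\inte X_i$ satisfies $\ip py<s_i(p)$.
\end{itemize}
Then for every $\eps>0$ there is $\bar p\in Q$ with the following property. For every $\eta>0$ there are $\eps$-maximizers $y_i$ of $u_i$ over $\{x\in X_i\mid\ip{\bar p}x\leq s_i(\bar p)\}$ such that
$$\ip{p-\bar p}{g(y)}\geq-\eta\quad\text{for all}~p\in Q.$$
\end{theorem}
\begin{proof}
By compactness, finitely many points $y$ suffice in (ii). Form the chains of Lemma \ref{rounding} with $t$ smaller than their utilities. Then all the pairs $(p,s_i(p))$ are admissible. Let $w_i$ be given by Lemma \ref{selection}, and put $z=\sum_iw_i-\omega$.

Suppose that no price has the stated property, and fix $p\in Q$. We apply Theorem \ref{classical}(b) to the sets $Q-p$ and $\sum_iD_i(p)-\omega$. This gives $\pi\in Q-p$ with $\sum_i\inf_{D_i(p)}\pi>\ip\pi\omega$. For large $\mu\geq1$, the point $b=p+\pi/\mu$ lies in $Q$, and Lemma \ref{jump}(b) shows that $\ip{b-p'}{z(p')}>0$ for $p'$ near $p$. A partition of unity now yields a continuous map $f:Q\to Q$ with $\ip{f(p)-p}{z(p)}>0$ for all $p\in Q$. This contradicts Theorem \ref{classical}(a).
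\end{proof}

\section{Applications}\label{applications}

\subsection{Application to a Pure Exchange Economy}

Consider an economy in which consumer $i\in\mathcal I$ has consumption set $X_i\subseteq E$, endowment $e_i$ and utility $u_i$. Put
$$S_i(p)=\{y\in X_i\mid\ip p{y-e_i}\leq0\},\qquad v_i(p)=\sup_{S_i(p)}u_i.$$
An allocation $y\in\prod_iX_i$ is \emph{feasible} if $\sum_iy_i=\sum_ie_i$.

\begin{definition}
A price $\bar p\neq0$ and a feasible allocation $\bar y$ form an \emph{$\eps$-Walrasian equilibrium} if each $\bar y_i$ is an $\eps$-maximizer of $u_i$ over $S_i(\bar p)$. They form a \emph{Walrasian equilibrium} if each $\bar y_i$ is a maximizer.
\end{definition}

Let $\mathcal A^\eta$ be the set of feasible allocations with $u_i(y_i)\geq u_i(e_i)-\eta$ for all $i$. As usual, some non-satiation is needed to eliminate the income $1-\|\bar p\|$. We use the following uniform version.
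\begin{itemize}
\item[(N)] There is $\eta>0$ such that $\sup_{y\in\mathcal A^\eta}u_i(y_i)<\sup_{X_i}u_i$ for every $i\in\mathcal I$.
\end{itemize}

\begin{theorem}\label{walras}
Under (H) and (N), the economy has an $\eps$-Walrasian equilibrium for every $\eps>0$. It can be chosen with $\|\bar p\|=1$ and $\bar y\in\mathcal A^\eta$.
\end{theorem}
\begin{proof}
It is enough to consider small $\eps$. So assume that $\eps\leq\eta$ and
$$\sup_{y\in\mathcal A^\eta}u_i(y_i)<\min\Big\{\sup_{X_i}u_i-\eps,\,1/\eps\Big\}\quad\text{for all}~i.$$
The allocation $\bar y$ of Theorem \ref{main} belongs to $\mathcal A^\eta$. Hence no $\bar y_i$ is an $\eps$-maximizer over $X_i$. Adding the equalities in Theorem \ref{main}(c), we get $0=N(1-\|\bar p\|)$. Thus $\|\bar p\|=1$ and $M_i(\bar p)=S_i(\bar p)$.
\end{proof}

\begin{remark}
Suppose that each $X_i$ is the positive cone of an ordered normed space, such as $L^\infty$ or $C[0,1]$, and that the utilities are monotone. Then (N) holds as soon as $u_i(\sum_je_j)<\sup u_i$ for all $i$. So Theorem \ref{walras} requires neither weak compactness of order intervals nor continuity of the utilities in a weak topology. Exact equilibria can fail to exist in such a setting \cite{araujo}.
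\end{remark}

One might hope to obtain a single price which works for every $\eps$ by passing to a limit. The next example shows that such a price need not exist. In particular, Theorem \ref{walras} fails for $\eps=0$.

\begin{example}\label{exprice}
Let $E=\R^3$ with coordinates $(a,b,c)$, let $e_1=e_2=e_3=0$, and put
\begin{align*}
X_1&=\{b\geq-1,\ c\geq-10\},& u_1&=\min\{b-15,\ \exp a\},\\
X_2&=\{a\geq-1,\ |b|\leq1,\ c\geq-10\},& u_2&=(c-100)/(a+2),\\
X_3&=\{|a|\leq1,\ b\geq-40,\ c\geq-1\},& u_3&=\min\{b+30,\ c\}.
\end{align*}
Then the utilities are continuous and (H) and (N) hold, but no price belongs to an $\eps$-Walrasian equilibrium for every $\eps>0$.
\end{example}
\begin{proof}
The utilities are continuous, quasiconcave and unbounded above. On feasible allocations, the coordinates $b_i$ and $c_i$ are bounded and $c_2\leq11$. Hence the utilities are bounded above there, and (N) holds.

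Suppose that $(p,y^n)$ is a $1/n$-Walrasian equilibrium for every $n$, and write $y_i^n=(a_i^n,b_i^n,c_i^n)$. Then each $v_i=v_i(p)$ is finite and $u_i(y_i^n)\to v_i$. By feasibility, $\ip p{y_i^n}=0$ for all $i$. The finiteness of $v_2$ lets us normalize $p=(r,t,1)$. The finiteness of $v_3$ gives $t\geq0$. The finiteness of $v_1$ gives $r\geq0$ and $(r,t)\neq(0,0)$. Along a subsequence, $b_i^n\to b_i$, $c_i^n\to c_i$ and $a_3^n\to a_3$.

Assume first that $r>0$. The budget equalities show that $a_i^n\to a_i$ for all $i$, so the limit is a Walrasian equilibrium. Consumer 1 can finance any amount of $b$ by selling $a$. Thus $v_1>0$, which gives $b_1>15$ and $b_3<-14$. Optimality for consumer 1 forces $c_1=-10$. Optimality for consumer 3 forces $a_3=-1$ and $c_3\leq b_3+30<16$. Her budget equality then gives
$$r+14t\leq r-tb_3=c_3<16.$$
Moreover $c_2=10-c_3>-10$, so consumer 2 can move in the direction $(1,0,-r)$. Since this does not increase $u_2$, we have $r(a_2+2)+c_2\geq100$. But $ra_2+c_2=-tb_2\leq t$. Hence $2r+t\geq100$, a contradiction.

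Assume next that $r=0$, so that $t>0$. Then $v_1=10/t-15$, $b_1=10/t$ and $b_3=-30/(1+t)$. We have $v_2\geq0$, while $u_2(y_2^n)\leq-89/(a_2^n+2)$. Hence $a_2^n\to\infty$ and $a_1^n\to-\infty$. This implies $v_1\leq0$, that is, $t\geq2/3$. Feasibility gives
$$b_2=\frac{20t-10}{t(1+t)},$$
and $c_2=-tb_2\geq-10$ gives $t\leq2$. However, $b_2>1$ for all $t\in[2/3,2]$, which is again a contradiction.
\end{proof}

In this example, an $\eps$-Walrasian equilibrium is given for sufficiently small $r>0$ by
$$p=(r,1,1),\quad y_1=(-5/r,15,-10),\quad y_2=(5/r,0,-5),\quad y_3=(0,-15,15).$$
Consumer 2 pays $5$ units to consumer 1 through a very large trade in an almost free good. This payment is impossible at the limiting price.

\subsection{Application to Markets with Concave Utilities}

Concavity excludes the phenomenon of Example \ref{exprice}, and leads to necessary and sufficient conditions. Call a price $p$ \emph{viable} if $v_i(p)<\infty$ for all $i\in\mathcal I$. We do not require these suprema to be attained.

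\begin{theorem}\label{concave}
Assume (H), and suppose that every $u_i$ is concave and unbounded above. Then the following are equivalent:
\begin{itemize}
\item[(a)] there is a viable price;
\item[(b)] condition (N) holds;
\item[(c)] there is a viable price which belongs to an $\eps$-Walrasian equilibrium for every $\eps>0$.
\end{itemize}
\end{theorem}
\begin{proof}
A viable price $p$ is non-zero. By Lemma \ref{lagrange}(a), there are numbers $\lambda_i\geq0$ with
\begin{equation}\label{support}
u_i(y)\leq v_i(p)+\lambda_i\ip p{y-e_i}\quad\text{for all}~y\in X_i.
\end{equation}
They are positive because the utilities are unbounded above. Thus every feasible allocation satisfies $\sum_i(u_i(y_i)-v_i(p))/\lambda_i\leq0$. So the utilities are bounded on $\mathcal A^\eta$, and (a) implies (b). Clearly (c) implies (a).

Assume (b), and let $(p_n,y^n)$ be $1/n$-Walrasian equilibria given by Theorem \ref{walras}. The numbers $u_i(y_i^n)$ are bounded, so we may assume that they converge to some $\alpha_i$. Then $v_i(p_n)\to\alpha_i$ as well. Let $\bar p$ be a cluster point of $(p_n)$.

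Choose a ball $\bar B(x,\delta)\subseteq X_1$ on which $u_1>\alpha_1+1$. For large $n$ it misses $S_1(p_n)$, so $\ip{p_n}{x-e_1}\geq\delta$. Hence $\bar p\neq0$. Any $y\in X_i$ with $\ip{\bar p}{y-e_i}<0$ lies in $S_i(p_n)$ for infinitely many $n$, and therefore $u_i(y)\leq\alpha_i$. Such points are dense in $S_i(\bar p)$, so lower semi-continuity gives $v_i(\bar p)\leq\alpha_i$. In particular $\bar p$ is viable.

Put $\tau_i^n=\ip{\bar p}{y_i^n-e_i}$. By (\ref{support}) for $\bar p$, we have $\liminf_n\tau_i^n\geq0$. Since $\sum_i\tau_i^n=0$, every $\tau_i^n$ tends to $0$. Fix $d\in E$ with $\ip{\bar p}d=1$ and fix $\theta\in(0,1)$. Define
$$\tilde y_i^n=(1-\theta)y_i^n+\theta\Big(e_i-\frac{1-\theta}\theta\,\tau_i^nd\Big).$$
For large $n$, this allocation is feasible and $\tilde y_i^n\in S_i(\bar p)$. By concavity and lower semi-continuity,
$$\liminf_nu_i(\tilde y_i^n)\geq(1-\theta)v_i(\bar p)+\theta u_i(e_i).$$
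Taking $\theta$ small and then $n$ large proves (c).
\end{proof}

Finally, we determine what else is needed for exact equilibria. For a total endowment $\omega$, let
$$\mathcal U(\omega)=\Big\{\alpha\in\R^N\ \Big|\ \exists\,y\in\prod_iX_i~\text{with}~\sum_iy_i=\omega~\text{and}~u_i(y_i)\geq\alpha_i~\text{for all}~i\Big\}.$$
The sufficiency part of the next theorem is essentially known \cite{dlm}. The necessity results in \cite{werner,dlm} concern a fixed endowment and restrict the half-lines contained in indifference surfaces. When the endowments vary, no such restriction is needed.

\begin{theorem}\label{exact}
Let $X_i=E=\R^m$, let every $u_i$ be concave and unbounded above, and let $\omega\in\R^m$. A Walrasian equilibrium exists for every choice of endowments with $\sum_ie_i=\omega$ if and only if a viable price exists and $\mathcal U(\omega)$ is closed.
\end{theorem}
\begin{proof}
By (\ref{support}), a price $p$ is viable if and only if for each $i$ there is $\lambda_i>0$ such that $u_i/\lambda_i-\ip p\cdot$ is bounded above. Hence the set $V$ of viable prices does not depend on the endowments, and $V\cup\{0\}$ is a convex cone.

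Suppose that $V\neq\emptyset$ and that $\mathcal U(\omega)$ is closed. Given endowments with sum $\omega$, let $\bar p$ be the price in Theorem \ref{concave}(c). The vector $(v_i(\bar p))_i$ lies in the closure of $\mathcal U(\omega)$. So some feasible $y$ satisfies $u_i(y_i)\geq v_i(\bar p)$ for all $i$. By (\ref{support}), $\ip{\bar p}{y_i-e_i}\geq0$ for all $i$, and feasibility turns these into equalities. Thus $(\bar p,y)$ is a Walrasian equilibrium.

Conversely, suppose that an equilibrium exists for all endowments with sum $\omega$. Equilibrium prices are viable, so $V\neq\emptyset$. For $p\in V$ and $t\in\R$, put
$$m_i(p,t)=\inf\{\ip py\mid u_i(y)\geq t\}.$$
This is a finite convex function of $t$, hence a continuous one. The inequality
\begin{equation}\label{expenditure}
\sum_im_i(p,\alpha_i)\leq\ip p\omega\quad\text{for all}~p\in V
\end{equation}
holds for $\alpha\in\mathcal U(\omega)$, and therefore for every $\alpha$ in the closure of $\mathcal U(\omega)$. Fix such an $\alpha$. Define $f_i=-m_i(\cdot,\alpha_i)$ on $V$, $f_i(0)=0$, and $f_i=+\infty$ elsewhere. By (\ref{expenditure}), $-\omega\in\partial(\sum_if_i)(0)$.

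The subdifferential of a sum of proper convex functions on $\R^m$ is the sum of their subdifferentials whenever the relative interiors of their domains have a common point \cite[Theorem 23.8]{rockafellar}. The functions $f_i$ are proper and convex and have the same domain. So we can write $\omega=\sum_ie_i$ with $-e_i\in\partial f_i(0)$, that is,
$$\ip p{e_i}\geq m_i(p,\alpha_i)\quad\text{for all}~p\in V~\text{and}~i\in\mathcal I.$$
Let $(p,y)$ be a Walrasian equilibrium for these endowments. Then $p\in V$. The function $r\mapsto\sup\{u_i(x)\mid\ip px\leq r\}$ is finite and concave on $\R$, hence continuous. It is at least $\alpha_i$ for $r>m_i(p,\alpha_i)$, and so also at $r=\ip p{e_i}$. Therefore $u_i(y_i)\geq\alpha_i$ for all $i$, which means that $\alpha\in\mathcal U(\omega)$.
\end{proof}

\end{document}
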